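# A Max-Flow Min-Cut Theorem for Distributed $H_\infty$ Estimation under Round-Robin Polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that is not asymptotically stable is observed by a directed network of uniformly bounded sensors, which exchange messages according to a periodic schedule such as Round-Robin polling. We study the least $L_2$ gain from the disturbances to the estimation errors over all causal protocols, including nonlinear ones. If the plant has no imaginary eigenvalues and its unstable eigenvalues are simple, this gain equals an explicit cut ratio up to a factor that depends only on the plant. Linear periodic observers that exchange only their estimates come within this factor. For a general plant, the cut ratio gives a necessary and sufficient condition for a family of networks to share a finite gain and a positive decay rate. We deduce the critical sampling period for in-degree $p\ge2$, with the best graph and the worst placement of sensors having a fixed average detectability margin below one. Round-Robin polling with period $\Delta$ admits a size-independent gain if and only if $2a\Delta<\ln\varphi_p$, where $a>0$ is the growth rate of the plant and $\varphi_p$ is the $p$-step Fibonacci constant. No periodic schedule that polls one neighbour at a time does better.

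**Keywords:** Large-scale systems, distributed estimation, robust observers, Round-Robin protocol, vector dissipativity, network flows.

## 1. Introduction

In distributed estimation, every node of a sensor network must reconstruct the state of a plant that it may be unable to detect on its own. The missing information arrives from other nodes, late and corrupted by disturbances. How much robustness survives depends jointly on the plant, the graph, the location of the sensors and the communication schedule.

Ugrinovskii and Fridman [1] studied this question for nodes that poll their neighbours in Round-Robin order. Combining the vector dissipativity method of [2] with the time-delay approach of [3], they obtained linear matrix inequalities that guarantee a level of $H_\infty$ consensus. Their conditions are sufficient, as are other distributed $H_\infty$ designs such as [4]. In their example the guaranteed level deteriorates sharply as the sampling period grows. A sufficient condition cannot tell whether such a loss is caused by the network or by the design method.

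Necessary and sufficient conditions are known when only convergence is required [5, 6, 7], and convergence is also achievable over time-varying graphs [8]. These results do not determine the optimal disturbance gain. The tracking capacity of [9] and the recent design in [10] relate instability to connectivity for prescribed estimator structures. A cut condition for bounded error covariance over erasure networks appears in [11]. To our knowledge, no earlier result bounds the optimal distributed $H_\infty$ gain from both sides, with constants independent of the network.

Our first contribution is such a bound, for arbitrary directed graphs, periodic schedules and uniformly bounded sensors. It is expressed through a *cut gain* $\Gamma$, which is a weighted Hautus test over the consistent cuts of the schedule. No causal protocol has a gain below $\Gamma$. If the plant has no imaginary eigenvalues and its unstable eigenvalues are simple, linear observers attain $\kappa\Gamma$, where $\kappa$ depends only on the plant. For a scalar unstable plant without process noise, the optimal gain is exactly $\Gamma$.

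The second contribution covers plants with repeated or imaginary eigenvalues. The upper bound then becomes polynomial in the cut gain, at the price of an arbitrarily small loss in decay rate. This gives a necessary and sufficient condition for a family of networks to share a finite gain and a positive decay rate. It also shows that whenever some protocol has this property, observers built from one quadratic storage function per node have it too.

The third contribution is a sharp limit on the sampling period. Suppose that a graph of in-degree at most $p\ge 2$ and a schedule are chosen first, and that sensors with a fixed average detectability margin are then placed arbitrarily. For a plant with growth rate $a>0$, a size-independent gain is possible exactly when $2a\Delta<\ln\varphi_p$. Here $\varphi_2$ is the golden ratio. Round-Robin polling reaches this limit, which no periodic schedule polling one neighbour at a time can exceed.

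The proofs treat storage as a commodity that sensors produce, messages transport and estimation consumes. Several ingredients are borrowed. Consistent cuts come from distributed computing [12]. The lower bound is an indistinguishability argument, like the easy half of Arveson's distance formula [13]. Lemma 1 is a periodic, discounted form of Gale's supply–demand theorem [14]. Dividing and recombining information matrices goes back to federated filtering [15], and related rules appear in consensus on information [16] and push-sum [17]. Diagonal storage is known to be lossless for positive systems [18], but no positivity is assumed here. Generalized Fibonacci numbers are familiar from broadcasting in bounded-degree graphs [19].

Section 2 formulates the problem and Section 3 presents the results. Section 4 gives an example and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** The symbols $'$ and $^*$ denote the transpose and the conjugate transpose. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_2$ for the norm of $L_2[0,\infty)$. For an eigenvalue $\lambda$, $g_\lambda$ is its geometric multiplicity and $m_\lambda$ is the size of its largest Jordan block. We use the convention $e^{-\infty}=0$.

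## 2. The problem formulation

### 2.1. Graphs, schedules and cuts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$ without self-loops. The edge $(j,i)$ carries messages from $j$ to $i$. The in-neighbours of $i$ form the set $\mathcal V_i$, and its in-degree and out-degree are $p_i$ and $q_i$. No connectivity is assumed.

A *schedule* consists of increasing times $t_k$, $k\in\mathbf Z$, with $t_0=0$, and edge sets $\mathcal E_k\subset\mathcal E$. All schedules in this paper are periodic: for some $\ell$ and $T$,
$$t_{k+\ell}=t_k+T,\qquad \mathcal E_{k+\ell}=\mathcal E_k .$$
If $(j,i)\in\mathcal E_k$, then node $i$ polls node $j$ at time $t_k$, and receives a message based on what $j$ knew just before $t_k$. In a *Round-Robin schedule* with sampling period $\Delta$, we have $t_k=k\Delta$, and each node polls one in-neighbour at a time in a fixed cyclic order.

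The *event* $(i,k)$ represents node $i$ during the interval $I_k=[t_k,t_{k+1})$. There is an *arrow* $(j,k-1)\to(i,k)$ if $j=i$ or $(j,i)\in\mathcal E_k$. The *past* of an event consists of the event itself and all events from which a path of arrows leads to it.

A *cut* is a nonempty set of events that is bounded above in time and contains the past of each of its members. Every cut has the form $\{(i,k):t_k<\sigma_i\}$, where each $\sigma_i$ is a polling time or $-\infty$, and
$$(j,i)\in\mathcal E_k,\quad t_k<\sigma_i\quad\Longrightarrow\quad t_k\le\sigma_j. \tag{1}$$
We identify the cut with the vector $\sigma$.

### 2.2. Distributed estimation with $H_\infty$ performance

The plant and the measurements are
$$\dot x=Ax+Bw,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_iw+v_i. \tag{2}$$
We assume that $A$ is not Hurwitz, and normalize $\|C_i\|\le1$ and $\|D_i\|\le1$. Put $\xi_i=[w'\ v_i']'$. A *network* is a graph together with a schedule and matrices $C_i,D_i$.

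A *protocol* is any deterministic rule that produces measurable estimates $\hat x_i$ under the following constraint. For $t\in I_k$, the estimate $\hat x_i(t)$ depends only on $y_i|_{[0,t]}$ and on those $y_j|_{I_l}$, $0\le l<k$, for which $(j,l)$ is in the past of $(i,k)$. Nonlinear processing, unlimited memory and unlimited messages are allowed. Let $e_i=x-\hat x_i$.

**Definition 1.** A protocol *attains the level $\gamma$ at rate $\alpha\ge0$*, with weight $P=P'>0$, if
$$\int_0^\infty e^{2\alpha t}\sum_i\|e_i\|^2dt\le\gamma^2\Big(Nx_0'Px_0+\int_0^\infty e^{2\alpha t}\sum_i\|\xi_i\|^2dt\Big) \tag{3}$$
whenever the right-hand side is finite. The infimum of $\gamma$ over all protocols and weights is denoted $\gamma_*(\alpha)$.

The case $\alpha=0$ is the usual $H_\infty$ criterion. A level attained at rate $\alpha_1$ is also attained at every rate $\alpha\in[0,\alpha_1)$. Indeed, by causality, (3) at rate $\alpha_1$ remains true with both integrals restricted to $[0,\tau]$. Multiply that inequality by $2(\alpha_1-\alpha)e^{-2(\alpha_1-\alpha)\tau}$ and integrate over $\tau>0$.

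The disagreement cost of [1, 2] satisfies
$$\frac1N\sum_i\sum_{j\in\mathcal V_i}\|\hat x_j-\hat x_i\|_2^2\le\frac{2\max_i(p_i+q_i)}{N}\sum_i\|e_i\|_2^2 .$$
Hence our upper bounds also guarantee $H_\infty$ consensus. Our lower bounds concern the estimation errors, and not the disagreement alone.

The upper bounds will be attained by observers with periodic gains, started at $\hat x_i(0)=0$:
$$\dot{\hat x}_i=A\hat x_i+L_i(t)(y_i-C_i\hat x_i),\qquad t\in I_k, \tag{4}$$
$$\hat x_i(t_k)=\hat x_i(t_k^-)+\sum_{j:(j,i)\in\mathcal E_k}K_{ij}(k)\big(\hat x_j(t_k^-)-\hat x_i(t_k^-)\big). \tag{5}$$

## 3. The main results

Define the *cut gain* $\Gamma(\alpha)\in[0,\infty]$ by
$$\Gamma(\alpha)^2=\sup_{\lambda,z}\ \sup_{\sigma}\ \frac{\sum_j e^{2(\operatorname{Re}\lambda+\alpha)\sigma_j}}{\sum_j e^{2(\operatorname{Re}\lambda+\alpha)\sigma_j}\|C_jz\|^2}. \tag{6}$$
Here $z\in\mathbf C^n$ ranges over the unit vectors with $Az=\lambda z$ and $\operatorname{Re}\lambda+\alpha>0$, and $\sigma$ ranges over the cuts. If there is no such eigenvalue, we put $\Gamma(\alpha)=0$. Otherwise $\Gamma(\alpha)\ge1$.

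The cut $\sigma=0$ gives the Hautus test for the averaged sensor. Taking $\sigma_j=0$ on a set without incoming edges, and $\sigma_j=-\infty$ elsewhere, gives the detectability test for source components. The remaining cuts account for delays.

**Theorem 1.** *For every network and every $\alpha\ge0$, $\gamma_*(\alpha)\ge\Gamma(\alpha)$.*

The proofs of Theorems 1, 2 and 4 and of the lemmas are in the Appendix. To obtain matching observers, we describe how storage moves through the network.

**Definition 2.** A *flow for $A$ with balance $G_i(t)$* consists of Hermitian matrices $P_i(t)\ge0$ and $F_{ij}(k)\ge0$ with the following properties. Each $P_i$ is $T$-periodic and continuously differentiable on every $I_k$, up to the endpoints. Each $F_{ij}$ is $\ell$-periodic and vanishes unless $(j,k-1)\to(i,k)$ is an arrow. Finally,
$$\dot P_i+A^*P_i+P_iA\le G_i(t),\qquad t\in I_k, \tag{7}$$
$$P_i(t_k)=\sum_jF_{ij}(k),\qquad \sum_iF_{ij}(k)\le P_j(t_k^-). \tag{8}$$

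Flows can be added and multiplied by positive numbers, and their balances change accordingly. Constant matrices $P_i\ge0$, with $F_{ii}=P_i$, form a flow with balance $A^*P_i+P_iA$.

**Theorem 2.** *Let all eigenvalues of $A$ have positive real parts, and let $B=0$ and $D_i=0$. Suppose there is a real flow for $A$ with balance $C_i'C_i-\varepsilon I$, where $\varepsilon>0$. Then, for every $\gamma>\varepsilon^{-1/2}$, some observers (4), (5) attain the level $\gamma$ at rate $0$, with the weight $W_0=\int_0^\infty e^{-A's}e^{-As}ds$. Their unperturbed error dynamics are exponentially stable.*

The storage functions used in the proof are $V_i=e_i'P_ie_i$. Condition (8) says that a node may divide its storage among its listeners but may not duplicate it. For scalar flows, the cuts are the only obstruction.

**Lemma 1.** *Let $\beta>0$ and $b_1,\dots,b_N\in\mathbf R$. A scalar flow for $\beta$ with balance $b_i$ exists if and only if*
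$$\sum_jb_je^{2\beta\sigma_j}\ge0\quad\text{for every cut }\sigma. \tag{9}$$
*In that case the flow can be chosen with equality in (7).*

The next lemma passes from scalar flows to matrix flows. Its essential feature is that the constant does not depend on the network.

**Lemma 2.** *Let all eigenvalues of the real matrix $A$ have positive real parts, and put $\nu=\max_\lambda g_\lambda m_\lambda$. Let $\eta>0$, or let $\eta=0$ with $A$ diagonalizable. There is $c=c(A,\eta)>0$ with the following property. Suppose that $0<\varepsilon\le1$ and*
$$\sum_j\big(\|C_jz\|^2-\varepsilon\big)e^{2(\operatorname{Re}\lambda+\eta)\sigma_j}\ge0 \tag{10}$$
*for all cuts $\sigma$ and all unit vectors $z$ with $Az=\lambda z$. Then there is a real flow for $A$ with balance $C_i'C_i-c\,\varepsilon^\nu I$.*

We now return to the plant (2) and state the main result.

**Theorem 3.** *Let $\alpha\ge0$.*

*(i) Suppose that $A+\alpha I$ has no imaginary eigenvalues and that its eigenvalues in the right half-plane are simple. There is $\kappa=\kappa(A,B,\alpha)$ such that, for every network,*
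$$\Gamma(\alpha)\le\gamma_*(\alpha)\le\kappa\,\Gamma(\alpha).$$

*(ii) In general, let $\alpha'>\alpha$ and $\nu=\max\{g_\lambda m_\lambda:\operatorname{Re}\lambda+\alpha\ge0\}$. There is $\kappa=\kappa(A,B,\alpha,\alpha')$ such that, for every network,*
$$\Gamma(\alpha)\le\gamma_*(\alpha)\le\kappa\,\Gamma(\alpha')^{\nu}.$$

*(iii) If $n=1$, $A+\alpha>0$, $B=0$ and $D_i=0$, then $\gamma_*(\alpha)=\Gamma(\alpha)$.*

*When finite, the upper bounds in (i) and (ii) are attained with $P=I$ by observers (4), (5) whose unperturbed error dynamics are exponentially stable.*

*Proof.* The lower bounds are Theorem 1, so we may assume that the relevant cut gain is finite.

In case (i), put $\alpha_1=\alpha'=\alpha$ and $\nu=1$. In case (ii), choose $\alpha_1\in(\alpha,\alpha')$ so that no eigenvalue of $A$ has real part in $[-\alpha_1,-\alpha)$. In both cases $A_1=A+\alpha_1I$ has no imaginary eigenvalues, and it suffices to attain the required level at rate $\alpha_1$. Multiply all signals by $e^{\alpha_1t}$, keeping their names. This replaces $A$ by $A_1$ in (2) and (4), and reduces the rate to $0$.

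Let $\Pi_+$ and $\Pi_-$ be the unstable and stable spectral projections of $A_1$. Let the columns of $U$ be an orthonormal basis of $\mathcal X=\operatorname{ran}\Pi_+$. Apply Lemma 2 to $U'A_1U$ and the matrices $C_iU$, with $\eta=\alpha'-\alpha_1$ and $\varepsilon=\Gamma(\alpha')^{-2}$. Condition (10) follows from (6). Theorem 2 then gives observers for the noise-free plant on $\mathcal X$, with level $\gamma_0=2c^{-1/2}\Gamma(\alpha')^\nu$. Lift their gains to $\mathbf R^n$ as $UL_i$ and $UK_{ij}U'$. The estimates then remain in $\mathcal X$.

To account for $w$ and the stable modes, write $x=\bar x+d$, where
$$\bar x(t)=e^{A_1t}\Big(\Pi_+x_0+\int_0^\infty e^{-A_1s}\Pi_+Bw(s)\,ds\Big),$$
$$d(t)=e^{A_1t}\Pi_-x_0+\int_0^te^{A_1(t-s)}\Pi_-Bw(s)\,ds-\int_t^\infty e^{A_1(t-s)}\Pi_+Bw(s)\,ds .$$
This noncausal decomposition is used only in the analysis. The kernels decay exponentially, so
$$\|\bar x(0)\|^2+\|d\|_2^2\le\kappa_1\big(\|x_0\|^2+\|w\|_2^2\big),$$
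where $\kappa_1$ depends only on $A_1$ and $B$.

Now $\bar x$ is a noise-free trajectory in $\mathcal X$, and $y_i=C_i\bar x+(v_i+C_id+D_iw)$. Therefore
$$\sum_i\|\bar x-\hat x_i\|_2^2\le\gamma_0^2\Big(N\|W_0\|\,\|\bar x(0)\|^2+3\sum_i\big(\|v_i\|_2^2+\|d\|_2^2+\|w\|_2^2\big)\Big).$$
Since $e_i=(\bar x-\hat x_i)+d$ and $\Gamma(\alpha')\ge1$, inequality (3) follows with $P=I$ and $\gamma=\kappa\Gamma(\alpha')^\nu$.

The unperturbed error dynamics are exponentially stable on $\mathcal X^N$ by Theorem 2. All gains take values in $\mathcal X$, so on the quotient space these dynamics reduce to the stable part of $A_1$. Hence they are exponentially stable on the whole space.

For (iii), multiply the signals by $e^{\alpha t}$. Apply Lemma 1 with $\beta=A+\alpha$ and $b_i=\|C_i\|^2-\Gamma(\alpha)^{-2}$. Theorem 2 then gives every level above $\Gamma(\alpha)$. $\square$

Part (ii) immediately yields a criterion for scalability.

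**Corollary 1.** *For any family of networks observing the plant (2), the following are equivalent.*

*(a) There are $\alpha>0$ and $\gamma<\infty$ such that every network admits a protocol attaining the level $\gamma$ at rate $\alpha$.*

*(b) For some $\alpha>0$, the cut gain $\Gamma(\alpha)$ is bounded over the family.*

*(c) Statement (a) holds with observers (4), (5) and $P=I$.*

*The supremum of the admissible values of $\alpha$ is the same in all three statements.*

**Remark 1.** In case (i) of Theorem 3, the cuts need not be enumerated. For each eigenvector $z$ in (6), maximize $\varepsilon$ subject to the linear constraints (13) below, with $\beta=\operatorname{Re}\lambda+\alpha$ and $b_j=\|C_jz\|^2-\varepsilon$. By Lemma 1, the least of these maxima is $\Gamma(\alpha)^{-2}$. The gains are computed off-line, using knowledge of the whole network. Unlike the gains in [1], they vary periodically, and the corrections (5) are applied instantaneously.

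We finally determine how slowly a large network may communicate. For $p\ge2$, let $\varphi_p\in(1,2)$ be the solution of
$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-p}=1 .$$
Call the sensors *$\delta$-detecting* if $\frac1N\sum_i\|C_iz\|^2\ge\delta$ for every unit eigenvector $z$ of $A$ whose eigenvalue has nonnegative real part.

**Theorem 4.** *Let $a=\max\operatorname{Re}\lambda(A)>0$, $p\ge2$, $\Delta>0$ and $0<\delta<1$.*

*(i) Suppose that $2a\Delta<\ln\varphi_p$. There are $\gamma<\infty$, $\alpha>0$ and, for every large $N$, a graph with all in-degrees and out-degrees equal to $p$, with the following property. For every Round-Robin schedule with sampling period $\Delta$ and all $\delta$-detecting sensors, some observers (4), (5) attain the level $\gamma$ at rate $\alpha$ with $P=I$.*

*(ii) Suppose that $2a\Delta\ge\ln\varphi_p$. Take any graph with in-degrees at most $p$, and any schedule with $t_k=k\Delta$ in which each node polls at most one neighbour at a time. For large $N$, there are $\delta$-detecting sensors with $C_i\in\{0,I\}$ for which*
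$$\gamma_*(0)^2\ge c\,\max\big\{\ln N,\ N^{2a\Delta/\ln\varphi_p-1}\big\}.$$
*Here $c>0$ and the required size of $N$ depend only on $a\Delta$, $p$ and $\delta$.*

## 4. Example

Consider three nodes. Node 1 polls node 2 at every step. Node 2 polls node 3 when $k$ is even and node 1 when $k$ is odd. Node 3 polls nobody. Let $\dot x=ax$ with $a>0$, and let $C_1=C_2=0$, $C_3=1$ and $D_i=0$. Put $\omega=e^{2a\Delta}$.

By periodicity, it suffices to consider cuts with $\sigma_3\in\{0,\Delta\}$. Condition (1) then gives $\sigma_2\le2\Delta$ and $\sigma_1\le3\Delta$. The worst cut is $\sigma=(3\Delta,2\Delta,0)$, so Theorem 3(iii) gives
$$\gamma_*(0)^2=1+\omega^2+\omega^3 .$$

The Chua circuit model used in [1] has eigenvalues close to $-4.66$ and $0.23\pm3.19\mathrm i$, so Theorem 3(i) applies to it. Use the same graph and schedule, with $C_3=[1\ 0\ 0]$ as the only nonzero sensor. The optimal gain is then finite for every $\Delta$. It lies between two constant multiples of $(1+\omega^2+\omega^3)^{1/2}$, where $a\approx0.23$ and the constants do not depend on $\Delta$.

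For large networks, Theorem 4 gives the following critical periods $\Delta_p=\ln\varphi_p/(2a)$.

| $p$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $\varphi_p$ | 1.618 | 1.839 | 1.928 | 2 |
| $a\Delta_p$ | 0.241 | 0.305 | 0.328 | 0.347 |

For the Chua model, $\Delta_2\approx1.05$. No bounded degree raises the critical period by more than about 44% above its value for two neighbours.

## 5. Conclusions

For plants with simple unstable eigenvalues and no imaginary ones, the optimal distributed $H_\infty$ gain under periodic polling is determined, up to a plant-dependent factor, by a single cut ratio. For general plants, the same ratio decides whether a gain and a positive decay rate can be guaranteed independently of the network size. It also yields the exact critical sampling period at each bounded in-degree, under the worst placement of sensors. We have not determined the best constant $\kappa$, the best exponent $\nu$, or the cost of requiring constant gains.

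## 6. Appendix

### 6.1. Proof of Theorem 1

Suppose a protocol satisfies (3). If $x_0$ and all disturbances vanish, then so do all measurements, and (3) forces $\hat x_i=0$ almost everywhere.

Fix $\lambda$, $z$ and $\sigma$ as in (6), and put $\beta=\operatorname{Re}\lambda+\alpha$. Take $w=0$ and $x(t)=\operatorname{Re}(e^{\lambda t}z)$. Let $v_j(t)=-C_jx(t)$ for $t<\sigma_j$, and $v_j(t)=0$ otherwise. All measurements belonging to events of the cut then vanish. The cut contains the past of each of its events, so $e_i=x$ almost everywhere on $[0,\sigma_i)$.

Repeat this with $x(t)=\operatorname{Im}(e^{\lambda t}z)$ and add the two instances of (3). With $(s)_+=\max(s,0)$, we obtain
$$\sum_i(e^{2\beta\sigma_i}-1)_+\le\gamma^2\Big(2\beta Nz^*Pz+\sum_j\|C_jz\|^2(e^{2\beta\sigma_j}-1)_+\Big).$$
By periodicity, adding $rT$ to every $\sigma_i$ gives another cut, for every integer $r$. Apply the inequality to that cut, divide by $e^{2\beta rT}$ and let $r\to\infty$. It follows that the ratio in (6) is at most $\gamma^2$. $\square$

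### 6.2. Proof of Theorem 2

Since $A'W_0+W_0A=I$, we may add the constant flow $(\varepsilon-\gamma^{-2})W_0$. The balance becomes $C_i'C_i-\gamma^{-2}I$, and the matrices $P_i$ become uniformly positive definite. Set
$$L_i(t)=P_i(t)^{-1}C_i',\qquad K_{ij}(k)=P_i(t_k)^{-1}F_{ij}(k),\qquad V_i=e_i'P_ie_i .$$
Between polls, $\dot e_i=(A-L_iC_i)e_i-L_iv_i$, and (7) gives
$$\dot V_i\le\|v_i\|^2-\gamma^{-2}\|e_i\|^2-\|C_ie_i+v_i\|^2. \tag{11}$$

At a poll, write $e_j^-=e_j(t_k^-)$ and $e_i^+=e_i(t_k)$. By (5) and (8), $P_i(t_k)e_i^+=\sum_jF_{ij}(k)e_j^-$. Hence
$$\sum_j(e_j^-)'F_{ij}(k)e_j^--V_i(t_k)=\sum_j(e_j^--e_i^+)'F_{ij}(k)(e_j^--e_i^+)\ge0 .$$
Summing over $i$ and using (8) again, we find
$$\sum_iV_i(t_k)\le\sum_jV_j(t_k^-). \tag{12}$$
Inequalities (11) and (12) prove exponential stability for $v_i=0$. They also give
$$\sum_i\|e_i\|_2^2\le\gamma^2\Big(x_0'\bar P(0)x_0+\sum_i\|v_i\|_2^2\Big),\qquad \bar P=\sum_iP_i .$$

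It remains to bound $\bar P(0)$. By (8), the matrix $e^{A't}\bar P(t)e^{At}$ does not increase at polls. By (7), its derivative between polls is at most $Ne^{A't}e^{At}$. It tends to zero as $t\to-\infty$, and integration gives $\bar P(0)\le NW_0$. $\square$

### 6.3. Proof of Lemma 1

Write $\pi_i$ and $f_{ij}$ for the scalars $P_i$ and $F_{ij}$, and put $\theta_k=e^{-2\beta(t_{k+1}-t_k)}$. Integrating (7) and using (8) shows that every flow satisfies
$$\sum_if_{ij}(k+1)\le\theta_k\sum_lf_{jl}(k)+b_j\frac{1-\theta_k}{2\beta}\qquad\text{for all }j,k. \tag{13}$$

Conversely, let $f\ge0$ be a periodic solution of (13) supported on the arrows. On $I_k$, solve $\dot\pi_j=-2\beta\pi_j+b_j$ from $\pi_j(t_k)=\sum_lf_{jl}(k)$. Then $\pi_j(t_{k+1}^-)$ equals the right-hand side of (13). Thus $\pi_j$ is nonnegative at both ends of $I_k$, and by monotonicity it is nonnegative throughout. We obtain a flow with equality in (7). It therefore suffices to show that (13) is feasible exactly when (9) holds.

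Suppose (13) is feasible. Multiply it by $e^{2\beta t_{k+1}}$ and sum over the events $(j,k)$ of a cut. Every arrow that ends in the cut also starts in it, so the terms on the right containing $f$ cancel against terms on the left. The remaining terms on the left are nonnegative, which gives (9).

Suppose (13) is infeasible. By Farkas' lemma there are $\ell$-periodic multipliers $u_j(k)\ge0$ such that $u_j(k-1)\ge\theta_ku_i(k)$ for every arrow $(j,k-1)\to(i,k)$, and
$$\sum_{k=0}^{\ell-1}\sum_jb_j(1-\theta_k)u_j(k)<0. \tag{14}$$
The function $\Phi_j(k)=u_j(k)e^{-2\beta t_{k+1}}$ does not increase along arrows and tends to zero as $k\to\infty$. Hence, for each $s>0$, the set $\{\Phi>s\}$ is empty or is a cut. If (9) holds, then
$$\sum_{k\in\mathbf Z}\sum_jb_j\big(e^{2\beta t_{k+1}}-e^{2\beta t_k}\big)\mathbf 1\{\Phi_j(k)>s\}\ge0 .$$

Integrate this over $1\le s\le\Omega$, where $\Omega=e^{2\beta T}$. The series converges absolutely and uniformly on this interval. Replacing $k$ by $k+r\ell$ multiplies the bracket by $\Omega^r$ and divides $\Phi_j(k)$ by $\Omega^r$. Moreover,
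$$\sum_{r\in\mathbf Z}\Omega^r\int_1^\Omega\mathbf 1\{\Phi_j(k)>\Omega^rs\}\,ds=\Phi_j(k).$$
The integral therefore equals the left-hand side of (14), which is a contradiction. $\square$

### 6.4. Proof of Lemma 2

The positive constants $c_1,\dots,c_4$ below depend only on $A$ and $\eta$. In Steps 1–3 we fix an eigenvalue $\lambda$ and write $\beta=\operatorname{Re}\lambda+\eta$, $g=g_\lambda$ and $m=m_\lambda$.

*Step 1: one eigenvector.* Let $z$ be a unit eigenvector for $\lambda$. Put $Q_i=C_i'C_i$ if $\|C_iz\|^2\ge\varepsilon/2$, and $Q_i=0$ otherwise. The numbers $s_i=z^*Q_iz$ satisfy
$$s_i\ge\|C_iz\|^2-\varepsilon/2,\qquad Q_i\le(2s_i/\varepsilon)I. \tag{15}$$
By (10), Lemma 1 applies with $b_i=s_i-\varepsilon/2$. Add the constant flow $\varepsilon/(8\beta)$ to the flow it provides. We get a scalar flow $(\pi_i,f_{ij})$ with
$$\pi_i\ge\frac{\varepsilon}{8\beta},\qquad \dot\pi_i+2\beta\pi_i=s_i-\frac{\varepsilon}{4}.$$

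Define $\rho_i(t)=\varepsilon/(4\pi_i(t))$ and $R_{ij}(k)=f_{ij}(k)/\pi_j(t_k^-)$. Consider the periodic linear system with constant input $r$,
$$\dot u_i=-(2\beta+\rho_i)u_i+r_i,\qquad u_i(t_k)=\sum_jR_{ij}(k)u_j(t_k^-).$$
The matrices $R(k)$ are nonnegative with column sums at most one. The transition matrix over a time span $\tau$ is therefore nonnegative, with $\ell^1$ norm at most $e^{-2\beta\tau}$. So the system has a unique periodic solution, of the form $u_i=\sum_jH_{ij}(t)r_j$ with $H_{ij}\ge0$. For $r=s$ this solution is $\pi$.

Put
$$M_i=\sum_jH_{ij}Q_j,\qquad F_{ij}(k)=R_{ij}(k)M_j(t_k^-),\qquad Y_i=\rho_iM_i .$$
Then $\dot M_i+2\beta M_i=Q_i-Y_i$, and $(M_i,F_{ij})$ is a flow for $\beta I$ with balance $C_i'C_i-Y_i$. Since $z^*M_iz=\pi_i$, and $M_i\le(2\pi_i/\varepsilon)I$ by (15), we have
$$z^*Y_i(t)z=\varepsilon/4,\qquad 0\le Y_i(t)\le I. \tag{16}$$

*Step 2: the eigenspace.* By (16), $\|Y_i^{1/2}\tilde z\|\ge\sqrt\varepsilon/4$ whenever $\tilde z$ is within distance $\sqrt\varepsilon/4$ of a unimodular multiple of $z$. Modulo phase, the unit sphere of the eigenspace is a compact manifold of real dimension $2(g-1)$. It is therefore covered by at most $c_1\varepsilon^{1-g}$ such neighbourhoods, with $c_1\ge1$.

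Average the corresponding flows. The result is a flow for $\beta I$ with balance $C_i'C_i-\bar Y_i$, where $0\le\bar Y_i\le I$ and
$$\|\bar Y_i^{1/2}z\|\ge\mu\|z\|\quad\text{on }\ker(A-\lambda I),\qquad \mu^2=\frac{\varepsilon^g}{16c_1}\le1 .$$

*Step 3: the generalized eigenspace.* Let $\Pi_\lambda$ be the spectral projection and put $Z=A-\lambda I$. Take $z\in\operatorname{ran}\Pi_\lambda$, and let $z_0$ be its orthogonal projection onto $\ker Z$. Then $\|z-z_0\|\le c_2\|Zz\|$, with $c_2\ge1$, and so
$$\mu\|z\|\le\|\bar Y_i^{1/2}z_0\|+\|z-z_0\|\le\|\bar Y_i^{1/2}z\|+2c_2\|Zz\| .$$
Iterating and using $Z^mz=0$, we get
$$\|z\|\le(2c_2/\mu)^m\sum_{r=0}^{m-1}\|\bar Y_i^{1/2}Z^rz\|. \tag{17}$$

Define $X_{\lambda,0}=\Pi_\lambda$, $X_{\lambda,r}=\eta^{-r}Z^r\Pi_\lambda$ for $0<r<m$, and $X_{\lambda,m}=0$. If $\eta=0$, then $m=1$ and no division occurs. The linear map
$$\mathcal T_\lambda(M)=\sum_{r=0}^{m-1}X_{\lambda,r}^*MX_{\lambda,r}$$
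preserves the order of Hermitian matrices. We have $X_{\lambda,r}A=\lambda X_{\lambda,r}+\eta X_{\lambda,r+1}$. For $M\ge0$, bounding the cross terms by the squares gives
$$A^*\mathcal T_\lambda(M)+\mathcal T_\lambda(M)A\le2\beta\,\mathcal T_\lambda(M).$$
Thus $\mathcal T_\lambda$ maps flows for $\beta I$ to flows for $A$. By (17), $\mathcal T_\lambda(\bar Y_i)\ge c_3\varepsilon^\nu\Pi_\lambda^*\Pi_\lambda$. We obtain a flow for $A$ with balance
$$\mathcal T_\lambda(C_i'C_i)-c_3\varepsilon^\nu\Pi_\lambda^*\Pi_\lambda. \tag{18}$$

*Step 4: combining the modes.* The constant matrices
$$W_i=\int_0^\infty e^{-2s}e^{-A's}C_i'C_ie^{-As}ds$$
form a flow with balance $C_i'C_i-2W_i$. For $z\in\mathbf C^n$,
$$e^{-s}C_ie^{-As}z=\sum_\lambda\sum_{r=0}^{m_\lambda-1}e^{-(\lambda+1)s}\frac{(-\eta s)^r}{r!}\,C_iX_{\lambda,r}z .$$
The scalar functions in this sum are linearly independent in $L_2[0,\infty)$. If $c_4$ is the least eigenvalue of their Gram matrix, then $W_i\ge c_4\sum_\lambda\mathcal T_\lambda(C_i'C_i)$.

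Add to the flow $W_i$ the flows (18) for all $\lambda$, each multiplied by $2c_4$. Since $\sum_\lambda\Pi_\lambda=I$, we have $\sum_\lambda\Pi_\lambda^*\Pi_\lambda\ge I/n$. The resulting flow therefore has balance $C_i'C_i-(2c_3c_4/n)\varepsilon^\nu I$. Taking entrywise real parts preserves (7), (8) and positive semidefiniteness, and gives a real flow. $\square$

### 6.5. Proof of Theorem 4

Write $\varphi=\varphi_p$. For a cut, let $\mathcal S_k$ be the set of nodes $i$ for which $(i,k)$ belongs to the cut, and put $s_k=|\mathcal S_k|$. Then $\mathcal S_{k+1}\subset\mathcal S_k$.

*Part (i).* Choose $\alpha'>0$ so that $A$ has no eigenvalue with real part in $(-\alpha',0)$, and so that $\bar\omega=e^{2(a+\alpha')\Delta}<\varphi$. Fix $\psi\in(\bar\omega,\varphi)$, and define $\chi>0$ by $\sum_{r=1}^p\psi^{-r}=1+\chi$.

We use two facts about a random $d$-regular simple graph with fixed $d\ge3$. Both hold with probability tending to one as $N\to\infty$.

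- For each $\chi>0$ there is $\zeta\in(0,1)$ such that every vertex set $\mathcal W$ with $|\mathcal W|\le\zeta N$ has at least $(d-2-2\chi)|\mathcal W|$ boundary edges [20, Theorem 4.16]. Equivalently, it spans at most $(1+\chi)|\mathcal W|$ edges.
- There is $h>0$ such that every vertex set $\mathcal W$ has at least $2h\min(|\mathcal W|,N-|\mathcal W|)$ boundary edges [21].

Take such a graph with $d=2p$ and orient it along an Euler tour. All in-degrees and out-degrees then equal $p$, and exactly half of the boundary edges of any set enter that set.

Fix a Round-Robin schedule and a cut. In $p$ consecutive steps each node polls all of its in-neighbours. So $\mathcal S_{k-p}$ contains $\mathcal S_k$ and all in-neighbours of its members, and
$$s_{k-p}\ge s_k+\frac hp\min(s_k,N-s_k). \tag{19}$$
In particular, $s_k=N$ for all sufficiently negative $k$. Let $k_1$ be the least index with $s_{k_1}\le\zeta N$. By (19), there is an integer $k_0\ge 1$, depending only on $p,h,\zeta,\delta$, such that
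$$s_{k_1-k_0}\ge(1-\delta/2)N. \tag{20}$$

Now let $l\ge k_1$ and $1\le r\le p$. At time $t_{l+r}$, each node of $\mathcal S_{l+r}$ polls along an edge with both ends in $\mathcal S_l$. These edges are all distinct, because a node does not repeat an edge within $p$ steps. Hence
$$s_{l+1}+\dots+s_{l+p}\le(1+\chi)s_l. \tag{21}$$

We claim that $s_l\ge\psi^{k-l-p}s_k$ for $k_1\le l\le k$. For $l\ge k-p$ this follows from monotonicity. For smaller $l$ it follows by downward induction from (21) and the definition of $\chi$. Taking $l=k_1$ gives
$$s_k\le N\psi^{\,p-(k-k_1)},\qquad k\ge k_1. \tag{22}$$

Consider $\lambda$ and $z$ in the definition of $\Gamma(\alpha')$. Then $\operatorname{Re}\lambda\ge0$, and $\omega=e^{2(\operatorname{Re}\lambda+\alpha')\Delta}$ lies in $(1,\bar\omega]$. By (22), the numerator in (6) is at most
$$N\omega^{k_1}+\sum_{k\ge k_1}s_k\omega^{k+1}\le N\omega^{k_1}\Big(1+\frac{\bar\omega\psi^p}{1-\bar\omega/\psi}\Big).$$
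The sensors are $\delta$-detecting and $\|C_j\|\le1$. By (20), the sum of $\|C_jz\|^2$ over $j\in\mathcal S_{k_1-k_0}$ is therefore at least $\delta N/2$. So the denominator in (6) is at least $(\delta N/2)\,\omega^{k_1-k_0}$.

Thus $\Gamma(\alpha')$ is bounded independently of $N$, the polling orders and the sensors. Theorem 3(ii), with $\alpha=\alpha'/2$, completes the proof of (i).

*Part (ii).* For $m\ge0$, let $b(m)$ be the maximum, over all events $(i,k)$, of the number of nodes $j$ for which $(j,k-m)$ is in the past of $(i,k)$. Put $b(m)=0$ for $m<0$. The function $b$ is nondecreasing.

Any such node other than $i$ appears in the past of an event $(j',l-1)$, where $j'\in\mathcal V_i$ and $l\le k$ is the last index at which $i$ polled $j'$. There are at most $p$ such indices, and they are distinct. Therefore
$$b(m)\le1+b(m-1)+\dots+b(m-p).$$
The sequence $b(m)+1/(p-1)$ satisfies the same inequality without the constant term. Induction gives $b(m)\le c_p\varphi^m$, where $c_p=\varphi^p/(p-1)$.

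Take the past of the event $(1,0)$ as the cut, and let $N\ge1/(1-\delta)$. Suppose first that $s_k\le(1-\delta)N$ for all $k$. Put $C_j=0$ on $\bigcup_k\mathcal S_k$ and $C_j=I$ elsewhere. These sensors are $\delta$-detecting, and $\Gamma(0)=\infty$.

Otherwise, let $\bar m\ge0$ be the largest integer with $s_{-\bar m}\le(1-\delta)N$. Put $C_j=0$ on $\mathcal S_{-\bar m}$ and $C_j=I$ elsewhere. These sensors are again $\delta$-detecting. For $0\le m\le\bar m$, the bound on $b$ gives
$$(1-\delta)N<s_{-\bar m-1}\le c_p\varphi^{\bar m+1-m}s_{-m}. \tag{23}$$

Use an eigenvalue with real part $a$ in (6), and put $\omega=e^{2a\Delta}\ge\varphi$. Every node with a nonzero sensor has $\sigma_j\le-\bar m\Delta$, so the denominator is at most $N\omega^{-\bar m}$. The numerator equals $(\omega-1)\sum_{m\ge0}s_{-m}\omega^{-m}$. By (23),
$$\Gamma(0)^2\ge\frac{(\omega-1)(1-\delta)}{c_p\varphi}\sum_{m=0}^{\bar m}\Big(\frac\omega\varphi\Big)^{\bar m-m}.$$
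The sum is at least $\max\{\bar m+1,(\omega/\varphi)^{\bar m}\}$. Finally, (23) with $m=0$ gives $\varphi^{\bar m+1}>(1-\delta)N/c_p$. The stated bound now follows from Theorem 1. $\square$
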